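# AN ELEMENTARY PROOF OF THE CHAIN RULE FOR APPROXIMATE CODERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the chain rule of Jourani and Thibault for approximate coderivatives of multivalued mappings, under their metric qualification condition and their inner semicompactness condition. The proof starts from the definitions. It uses only minimization in finite dimensions and the Hahn–Banach and Banach–Alaoglu theorems. No variational principle or prior subdifferential calculus is needed, and the spaces need not be complete.

*2020 Mathematics Subject Classification.* 49J52, 49J53, 58C20.

*Key words and phrases.* Chain rule, coderivative, approximate subdifferential, distance function.

## 1. Introduction

In [11, Theorem 3.1] A. Jourani and L. Thibault estimated the coderivative of a composition $F\circ G$ of multivalued mappings between arbitrary Banach spaces. Their coderivative is built on Ioffe's approximate subdifferential [5], [6]. Mordukhovich [12] had earlier treated finite dimensional spaces, and Mordukhovich and Shao [13] obtained chain rules for limiting Fréchet coderivatives in Asplund spaces. For related calculus under metric qualification conditions, see [8], [9], [10], and for the general theory see [7].

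The graph of $F\circ G$ is a projection of the intersection of two sets. The usual argument therefore combines a rule for projections with a rule for intersections; see Benko and Mehlitz [1] for a recent finite dimensional account. In [11] the projection step uses Ioffe's representation of the subdifferential of a distance function, exact penalization, Ekeland's principle and the calculus of approximate subdifferentials. The intersection rule is quoted from earlier papers.

The purpose of this note is to prove the whole theorem without these tools. We first replace a subgradient of a distance function by a lower bound for its difference quotients along a single net (Lemma 2.2). Such a bound passes through the projection and the qualification condition by direct comparison of distances, so no subgradient for the intersection is ever formed. A quadratic penalization then splits the bound into the two required subgradients (Proposition 2.3).

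The individual devices are classical. The choice of an almost nearest point in Lemma 2.2 is the one used to describe Clarke's tangent cone by sequences [2, Theorem 2.4.5]. Doubling the variables with a quadratic penalty is standard for fuzzy sum rules and viscosity solutions; compare [4] and [3]. Working on finite dimensional subspaces and concluding by weak-star compactness follows Ioffe [5], [6]. What this note contributes is the observation that inequality (2.3) is the only information that has to be carried through the proof.

## 2. Preliminaries

All spaces are real normed spaces, and products carry the sum of the norms. For such a space $E$, we write $B_E$ for its closed unit ball, $E^*$ for its dual and $\mathcal F(E)$ for the family of its finite dimensional subspaces. The distance function of a nonempty set $S\subset E$ is denoted by $d_S$. It is $1$-Lipschitz. No set is assumed to be closed.

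For a Lipschitz function $f:E\to\mathbb R$ and $L\in\mathcal F(E)$, put

$$
\partial_L f(x)=\Big\{p\in E^*:\ \langle p,h\rangle\le\liminf_{t\downarrow0}\frac{f(x+th)-f(x)}{t}\ \text{ for all }h\in L\Big\}.
\tag{2.1}
$$

This is the Dini subdifferential $\partial^-f_{x+L}(x)$ of [11], where $f_{x+L}$ equals $f$ on $x+L$ and $+\infty$ elsewhere. Indeed, the lower Dini derivative of $f_{x+L}$ at $x$ is $+\infty$ in directions outside the closed subspace $L$. In directions $h\in L$ it is the lower limit in (2.1), because $f$ is Lipschitz.

Let $A_Lf(x_0)$ be the set of weak-star limits of nets $p_i\in\partial_Lf(x_i)$ with $x_i\to x_0$. Equivalently, $p\in A_Lf(x_0)$ when $(x_0,p)$ lies in the (norm $\times$ weak-star) closure of the graph of $\partial_Lf$. Thus $A_Lf(x_0)$ is weak-star closed, and it decreases as $L$ increases. The *approximate subdifferential* is

$$
\partial_Af(x_0)=\bigcap_{L\in\mathcal F(E)}A_Lf(x_0).
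$$

The *approximate coderivative* of $G:X\rightrightarrows Y$ at a point $(x_0,y_0)$ of its graph $\operatorname{Gr}G$ is given by

$$
D^*G(x_0,y_0)(y^*)=\{x^*\in X^*:\ (x^*,-y^*)\in\mathbb R_+\,\partial_Ad_{\operatorname{Gr}G}(x_0,y_0)\}.
$$

**Remark 2.1.** If $E'$ is a second normed space, then $d_{S\times E'}(x,x')=d_S(x)$. For $L\in\mathcal F(E)$ and $M\in\mathcal F(E')$, definition (2.1) therefore gives $\partial_{L\times M}d_{S\times E'}(x,x')=\partial_Ld_S(x)\times M^\perp$. Taking limits and intersecting over $L$ and $M$, we get

$$
\partial_Ad_{S\times E'}(x,x')\subset\partial_Ad_S(x)\times\{0\}.
\tag{2.2}
$$

Our first tool turns a subgradient into an inequality.

**Lemma 2.2.** *Let $s_0\in S\subset E$ and $p\in\partial_Ad_S(s_0)$. There are nets $s_i\to s_0$ and $t_i\to0$, with $s_i\in S$ and $t_i>0$, such that*

$$
\liminf_i\frac{d_S(s_i+t_ih)}{t_i}\ge\langle p,h\rangle\qquad\text{for all }h\in E.
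\tag{2.3}
$$

*Proof.* The indices are the pairs $i=(H,\varepsilon)$ with $H\subset E$ finite and $0<\varepsilon<1$, directed by increasing $H$ and decreasing $\varepsilon$. Fix such a pair and let $L$ be the span of $H$. Since $p\in A_Ld_S(s_0)$, there are $e\in E$ and $q\in\partial_Ld_S(e)$ such that $\|e-s_0\|<\varepsilon$ and $\langle q,h\rangle>\langle p,h\rangle-\varepsilon$ for all $h\in H$. As $H$ is finite, (2.1) provides one number $t_i\in(0,\varepsilon)$ with

$$
d_S(e+t_ih)-d_S(e)\ge t_i(\langle p,h\rangle-\varepsilon)\qquad\text{for all }h\in H.
$$

Having fixed $t_i$, choose $s_i\in S$ with $\|e-s_i\|\le d_S(e)+\varepsilon t_i$. Then $\|s_i-s_0\|<3\varepsilon$, and for all $h\in H$

$$
d_S(s_i+t_ih)\ge d_S(e+t_ih)-\|e-s_i\|\ge t_i(\langle p,h\rangle-2\varepsilon).
$$

Every $h\in E$ eventually belongs to $H$, so (2.3) follows. $\square$

Our second tool turns such an inequality for a sum of two distances into two subgradients.

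**Proposition 2.3.** *Let $C,D\subset E$ and $p\in E^*$. Suppose that there are nets $w_i\to w_0$ and $t_i\to0$, with $w_i\in C\cap D$ and $t_i>0$, such that*

$$
\liminf_i\frac{d_C(w_i+t_ih)+d_D(w_i+t_ih)}{t_i}\ge\langle p,h\rangle\qquad\text{for all }h\in E.
\tag{2.4}
$$

*Then $p\in\partial_Ad_C(w_0)+\partial_Ad_D(w_0)$.*

*Proof.* The functions

$$
f_i(h)=t_i^{-1}d_C(w_i+t_ih),\qquad g_i(h)=t_i^{-1}d_D(w_i+t_ih)
$$

are nonnegative and $1$-Lipschitz, and they vanish at $0$. Fix $L\in\mathcal F(E)$ and an inner product $(\cdot\mid\cdot)$ on $L$, with norm $|\cdot|$. The function

$$
\Phi_i(u,v)=f_i(u)+g_i(v)-\langle p,u\rangle+|u|^2+t_i^{-1}|u-v|^2
$$

is continuous and coercive on $L\times L$. It therefore has a minimizer $(u_i,v_i)$, and $\Phi_i(u_i,v_i)\le\Phi_i(0,0)=0$. In particular

$$
|u_i|^2+t_i^{-1}|u_i-v_i|^2\le\langle p,u_i\rangle,
$$

so $(u_i)$ is bounded and $u_i-v_i\to0$. Passing to a subnet, which preserves (2.4), we may assume that $u_i$ and $v_i$ converge to the same $\bar u\in L$. The Lipschitz property gives

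$$
f_i(\bar u)+g_i(\bar u)-\langle p,u_i\rangle+|u_i|^2\le\Phi_i(u_i,v_i)+\|u_i-\bar u\|+\|v_i-\bar u\|.
$$

Taking lower limits and using (2.4), we find $|\bar u|^2\le0$. Hence $u_i\to0$ and $v_i\to0$.

Define two linear forms on $L$ by

$$
q_i=2t_i^{-1}(u_i-v_i\mid\cdot),\qquad p_i=p|_L-2(u_i\mid\cdot)-q_i.
$$

The partial derivatives of the smooth part of $\Phi_i$ at $(u_i,v_i)$ are $-p_i$ and $-q_i$. So minimality in each variable gives, for all $h\in L$,

$$
p_i(h)\le\liminf_{\tau\downarrow0}\frac{f_i(u_i+\tau h)-f_i(u_i)}{\tau},\qquad
q_i(h)\le\liminf_{\tau\downarrow0}\frac{g_i(v_i+\tau h)-g_i(v_i)}{\tau}.
$$

Both right-hand sides are at most $\|h\|$. By the Hahn–Banach theorem, $p_i$ and $q_i$ extend to elements of $B_{E^*}$, which we denote by the same letters. After the substitution $t=t_i\tau$, the two inequalities say that

$$
p_i\in\partial_Ld_C(w_i+t_iu_i),\qquad q_i\in\partial_Ld_D(w_i+t_iv_i).
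$$

Both base points tend to $w_0$, and $p_i+q_i\to p$ on $L$ because $u_i\to0$. By the Banach–Alaoglu theorem $(p_i,q_i)$ has a weak-star cluster point, and this point lies in

$$
K_L=\{(p',q')\in B_{E^*}\times B_{E^*}:\ p'\in A_Ld_C(w_0),\ q'\in A_Ld_D(w_0),\ p'+q'=p\text{ on }L\}.
$$

Thus each $K_L$ is nonempty and weak-star compact. Since $K_{L+M}\subset K_L\cap K_M$, all these sets have a common point $(p',q')$. It satisfies $p'\in\partial_Ad_C(w_0)$, $q'\in\partial_Ad_D(w_0)$ and $p'+q'=p$. $\square$

## 3. The chain rule

We can now prove [11, Theorem 3.1]. The hypotheses and the conclusion are the original ones, except that completeness is not assumed.

**Theorem 3.1.** *Let $X,Y,Z$ be normed spaces. Given $G:X\rightrightarrows Y$, $F:Y\rightrightarrows Z$ and $(x_0,z_0)\in\operatorname{Gr}(F\circ G)$, write $C=\operatorname{Gr}G\times Z$ and $D=X\times\operatorname{Gr}F$. Assume the following.*

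*i) Every $y_0\in G(x_0)\cap F^{-1}(z_0)$ admits constants $a>0$ and $r>0$ such that*

$$
d_{C\cap D}(x,y,z)\le a\,[d_{\operatorname{Gr}G}(x,y)+d_{\operatorname{Gr}F}(y,z)]
$$

*whenever $\|(x,y,z)-(x_0,y_0,z_0)\|\le r$.*

*ii) Whenever a net $(x_i,z_i)$ in $\operatorname{Gr}(F\circ G)$ converges to $(x_0,z_0)$, one can choose $y_i\in G(x_i)\cap F^{-1}(z_i)$ so that $(y_i)$ has a cluster point in $G(x_0)\cap F^{-1}(z_0)$.*

*Then, for every $z^*\in Z^*$,*

$$
D^*(F\circ G)(x_0,z_0)(z^*)\subset\bigcup_{y_0\in G(x_0)\cap F^{-1}(z_0)}D^*G(x_0,y_0)\circ D^*F(y_0,z_0)(z^*).
$$

*Proof.* Put $S=\operatorname{Gr}(F\circ G)$ and let $x^*\in D^*(F\circ G)(x_0,z_0)(z^*)$. Then $(x^*,-z^*)=\lambda p$ for some $\lambda\ge0$ and $p\in\partial_Ad_S(x_0,z_0)$. Take the nets $s_i=(x_i,z_i)$ and $t_i$ of Lemma 2.2. By ii), after passing to a subnet, there are points

$$
w_i=(x_i,y_i,z_i)\in C\cap D\quad\text{converging to some}\quad w_0=(x_0,y_0,z_0)\in C\cap D.
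$$

Inequality (2.3) persists along this subnet. Let $a$ and $r$ be the constants given by i) for this $y_0$.

The projection $P(x,y,z)=(x,z)$ is nonexpansive and maps $C\cap D$ onto $S$. For fixed $h\in X\times Y\times Z$, the point $w_i+t_ih$ is eventually within $r$ of $w_0$, and then

$$
d_S(s_i+t_iPh)\le d_{C\cap D}(w_i+t_ih)\le a\,[d_C(w_i+t_ih)+d_D(w_i+t_ih)].
\tag{3.1}
$$

Divide by $at_i$ and use (2.3). This shows that the functional $a^{-1}p\circ P$ satisfies (2.4). By Proposition 2.3 and (2.2),

$$
a^{-1}p\circ P\in\big(\partial_Ad_{\operatorname{Gr}G}(x_0,y_0)\times\{0\}\big)+\big(\{0\}\times\partial_Ad_{\operatorname{Gr}F}(y_0,z_0)\big).
$$

Multiplied by $a\lambda$, the left-hand side becomes $(x^*,0,-z^*)$. Comparing components, we obtain $y^*\in Y^*$ such that

$$
(x^*,-y^*)\in a\lambda\,\partial_Ad_{\operatorname{Gr}G}(x_0,y_0),\qquad
(y^*,-z^*)\in a\lambda\,\partial_Ad_{\operatorname{Gr}F}(y_0,z_0).
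$$

Hence $y^*\in D^*F(y_0,z_0)(z^*)$ and $x^*\in D^*G(x_0,y_0)(y^*)$. $\square$

The intersection rule on which the original proof relies, namely the implication (c) $\Rightarrow$ (d) of [11, Proposition 2.2], was not used above. It follows from the same two tools.

**Corollary 3.2.** *Let $C,D$ be subsets of a normed space, and let $w_0\in C\cap D$ and $a>0$. If $d_{C\cap D}\le a(d_C+d_D)$ near $w_0$, then*

$$
\partial_Ad_{C\cap D}(w_0)\subset a\,[\partial_Ad_C(w_0)+\partial_Ad_D(w_0)].
$$

*Proof.* Given $p\in\partial_Ad_{C\cap D}(w_0)$, apply Lemma 2.2 to $S=C\cap D$. By the assumed inequality, the resulting nets satisfy (2.4) for $a^{-1}p$. Proposition 2.3 gives the conclusion. $\square$

We close with two observations. First, only the outer terms of (3.1) matter. Theorem 3.1 therefore remains true if the left-hand side in i) is replaced by $d_{\operatorname{Gr}(F\circ G)}(x,z)$, which is no larger. Second, Proposition 2.3 with $C=S$ and $D=E$ is the converse of Lemma 2.2. So the existence of nets as in that lemma characterizes the elements of $\partial_Ad_S(s_0)$.
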